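# An Elementary Proof of the Oracle Inequality for Convexified Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the oracle inequality of Zhang, Liang and Wainwright for convexified convolutional neural networks (CCNNs). The random matrix that controls the excess risk is compared, term by term, with a scalar sum of random signs. The comparison needs only submultiplicativity of the spectral norm, so no matrix concentration theorem or Schatten-norm inequality is involved. The proof covers both kernels and all activation functions of the original theorem, with the same regularization radius. It also gives an explicit constant and replaces $\log(nP)$ by $\log(2P)$, where $n$ is the sample size and $P$ is the number of patches.

## 1 Introduction

A convolutional neural network (CNN) applies a common set of nonlinear filters to many patches of its input, and fitting these filters is a nonconvex problem. Zhang, Liang and Wainwright [14] proposed a convex substitute, the CCNN, in which the filters range over a kernel space and their sharing is encoded by a nuclear norm constraint. Their main theorem says that the risk of a CCNN exceeds that of the best two-layer CNN by a term that vanishes as the sample grows.

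The original proof depends on two bodies of theory: (i) Rademacher risk bounds [3], which reduce the problem to the norm of a random operator, and (ii) a Bernstein inequality for operators [9], which is applied after truncating a Mercer expansion. Other results can take the place of (ii), but each brings a noncommutative inequality of its own (see Section 4).

In this paper, we prove the theorem without appealing to any of these results. The key point is that the theorem involves only the spectral norms of the individual patch kernel matrices. When a trace moment is expanded, there is therefore no need to reorder the factors of a product, and each factor can simply be replaced by its norm. This handles (ii) in two displayed lines, directly in infinite dimension. One further chain of inequalities handles (i), doing the work of both symmetrization and contraction. The underlying ideas are classical and are credited in Section 4. Our contribution is to cut them down to a complete proof that uses only basic linear algebra and Jensen's inequality.

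Section 2 defines the model and the estimator, and Section 3 states the theorem. Section 4 compares the argument with earlier ones, and Section 5 concludes. The entire proof is in Appendices A and B. Appendix C contains a separate example concerning the logarithm.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\ell^2$ for the space of square-summable real sequences. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the spectral norm of a linear map. The nuclear norm is $\|\cdot\|_*$, the adjoint is $M^\top$, and the pseudo-inverse is $M^\dagger$. All linear maps below are bounded and have finite rank, so the usual matrix inequalities $\|MW\|_*\le\|M\|_2\|W\|_*$ and $|\operatorname{tr}(MW)|\le\|M\|_2\|W\|_*$ apply. The variables $\epsilon,\epsilon_1,\dots,\epsilon_n$ are independent uniform signs, independent of the data.

## 2 Background and problem set-up

We work in the setting of [14, Theorem 1], where the network has one real output.

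### 2.1 Convolutional neural networks

An input $x$ determines patches $z_1(x),\dots,z_P(x)$ in the unit ball of $\mathbb R^{d_1}$. Given an activation function $\sigma$, a number of filters $r$, and radii $B_1,B_2>0$, the class $\mathcal F_{\rm cnn}$ consists of the functions

$$
f(x)=\sum_{j=1}^r\sum_{p=1}^P\alpha_{j,p}\,\sigma(\langle w_j,z_p(x)\rangle),\qquad \|w_j\|_2\le B_1,\quad \|\alpha_j\|_2\le B_2. \tag{1}
$$

We consider two kernels, each with its own list of *valid* activation functions.

- The **inverse polynomial kernel** is $k(z,z')=1/(2-\langle z,z'\rangle)$. The valid activations are polynomials, $\sin$, $\operatorname{erf}$, and the smoothed hinge $\tau\mapsto\int_{-\infty}^\tau\frac12(1+\operatorname{erf}(u))\,du$.
- The **Gaussian kernel** is $k(z,z')=\exp(-\gamma\|z-z'\|_2^2)$, where $\gamma>0$ and, as in [14], the patches have unit norm. The valid activations are polynomials and $\sin$.

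Let $K(x)$ be the $P\times P$ matrix with entries $k(z_p(x),z_{p'}(x))$.

### 2.2 Empirical risk minimization

Let $(X_i,Y_i)_{i\in[n]}$ be independent copies of $(X,Y)$. For a loss $\mathcal L$, the risk and the empirical risk are

$$
\mathcal E(f)=\mathbb E_{X,Y}[\mathcal L(f(X);Y)],\qquad \widehat{\mathcal E}(f)=\frac1n\sum_{i=1}^n\mathcal L(f(X_i);Y_i).
$$

We assume that $\mathcal L(0;Y)$ is integrable, which is automatic for classification.

Take any factorization $QQ^\top$, with $Q\in\mathbb R^{nP\times m}$, of the kernel matrix of the $nP$ training patches. Let $v(z)\in\mathbb R^{nP}$ have coordinates $k(z,z_p(X_i))$, and let $Z(x)\in\mathbb R^{P\times m}$ have $p$-th row $Q^\dagger v(z_p(x))$. The CCNN predictor $\widehat f_{\rm ccnn}$ with radius $R$ is any measurably chosen minimizer of $\widehat{\mathcal E}$ over the functions

$$
f^A(x)=\operatorname{tr}(Z(x)A),\qquad A\in\mathbb R^{m\times P},\quad \|A\|_*\le R. \tag{2}
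$$

## 3 Theoretical results

On their domains, both kernels have the form $k(z,z')=\sum_{t\ge0}b_t\langle z,z'\rangle^t$ with $\sum_t b_t=1$. The coefficients are $b_t=2^{-t-1}$ for the inverse polynomial kernel and $b_t=e^{-2\gamma}(2\gamma)^t/t!$ for the Gaussian kernel. For $\sigma(\tau)=\sum_{t\ge0}a_t\tau^t$, put

$$
C_\sigma(B)=\Big(\sum_{t\ge0}\frac{a_t^2B^{2t}}{b_t}\Big)^{1/2}. \tag{3}
$$

For each kernel, this is the constant used in [14].

**Theorem 1.** *Suppose that $\mathcal L(\cdot\,;y)$ is $L$-Lipschitz for every $y$, that $k$ is either of the two kernels, and that $\sigma$ is valid for $k$. Then $C_\sigma(B_1)$ is finite, and the CCNN with radius $R=C_\sigma(B_1)B_2r$ satisfies*

$$
\mathbb E\big[\mathcal E(\widehat f_{\rm ccnn})\big]\le\inf_{f\in\mathcal F_{\rm cnn}}\mathcal E(f)+2LR\sqrt{\frac{2\log(2P)\,\mathbb E\|K(X)\|_2}{n}}, \tag{4}
$$

*where the expectation on the left is over the training sample.*

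If $nP\ge2$, then $2P\le(nP)^2$, so the last term of (4) is at most

$$
\frac{4\,L\,C_\sigma(B_1)B_2r\,\sqrt{\log(nP)\,\mathbb E\|K(X)\|_2}}{\sqrt n}.
$$

This is [14, Theorem 1] with universal constant $c=4$. That formulation tacitly excludes $n=P=1$, where $\log(nP)=0$; inequality (4) covers this case too.

**Proof sketch.** We introduce a nuclear norm ball of predictors that does not depend on the sample. It contains every CNN, and $\widehat f_{\rm ccnn}$ minimizes the empirical risk over it. Replacing the centered losses by signed predictions, one example at a time, bounds the excess risk by the expected norm of a signed sum of operators. Every even moment of this norm is at most $P$ times the corresponding moment of a scalar signed sum, which gives the factor $\sqrt{2\log(2P)}$. Appendix B carries out these steps in full.

**Remark on the logarithm.** Write $S=\sum_i\epsilon_i\Psi(X_i)$ for the signed sum in Appendix B. Its second moment satisfies

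$$
\mathbb E\|S\|_2^2\le\mathbb E\operatorname{tr}(SS^\top)=n\,\mathbb E\operatorname{tr}K(X)\le nP.
$$

Also $K(x)\succeq b_0\mathbf 1\mathbf 1^\top$, so $P\le\|K(x)\|_2/b_0$. Hence (4) remains true with $1/b_0$ in place of $2\log(2P)$. For the inverse polynomial kernel, $1/b_0=2$ and the logarithm disappears. For the Gaussian kernel, $1/b_0=e^{2\gamma}$, so this shortcut does not give a universal constant. Appendix C shows that the order $\log P$ in (4) cannot be improved uniformly in $\gamma$.

## 4 Related work

The theorem, the estimator, and the plan of passing through a sample-independent class are due to Zhang, Liang and Wainwright [14]. Our Lemma 1 condenses their containment and representer arguments. The power-series features come from Shalev-Shwartz, Shamir and Sridharan [11] and Zhang, Lee and Jordan [15]. Cohen, Agmon and Shaham [4] have since carried the method over to graph networks. We know of no published simplification of the proof in [14].

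Other proofs can be assembled from work on nuclear norm constraints. The closest is that of Kakade, Shalev-Shwartz and Tewari [5], whose bounds for finite matrices already depend on the logarithm of the smaller dimension. The rate $\log P$ is therefore to be expected from their work. Their argument combines convex duality with the uniform convexity of Schatten norms [1]. Maurer and Pontil [7] treat trace norm constraints in Hilbert space, using bounds derived from Lieb's concavity theorem.

One can also restrict to the span of the training features and apply a matrix Khintchine inequality. Oliveira's proof of such an inequality [10] uses the Golden–Thompson inequality. Tropp's elementary proof [13] uses a geometric–arithmetic mean inequality for traces, and the recent exposition [2] uses a trace inequality together with Hölder's inequality for Schatten norms. These tools serve to obtain the norm of a sum of squares as the variance. Theorem 1 needs only the sum of squared norms, and so our proof can omit them.

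Up to its constant, Lemma 3 follows from Tomczak-Jaegermann's type 2 inequality for Schatten classes [12]. The idea of expanding an even trace power and bounding its terms separately also goes back to that work. We bound each term by spectral norms, which avoids Hölder's inequality for Schatten norms. We then sum the moments into a hyperbolic cosine, as in the usual bound on a maximum of sub-Gaussian variables, which avoids the scalar Khintchine inequality.

The statement of Lemma 2 is the standard consequence of symmetrization and contraction [3, 6]. Our proof folds the symmetrization into the coordinatewise contraction argument of Meir and Zhang [8].

## 5 Conclusion

The oracle inequality for CCNNs follows from a change of coordinates, a replacement inequality for one example, and a termwise bound on a trace. The argument does not require the loss to be convex or bounded. It applies without change to any dot-product kernel with positive coefficients summing to one, provided that (3) is finite.

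## A Inverse polynomial kernel and Gaussian kernel

We first check that (3) is finite. Every valid activation is entire, so $|a_t|=O((2B_1)^{-t})$. For the inverse polynomial kernel, the terms of the series for $C_\sigma(B_1)^2$ are then $O(2^{-t})$. For the Gaussian kernel, a polynomial gives a finite sum. The sine has $|a_t|\le1/t!$, which gives $C_\sigma(B_1)^2\le\exp(2\gamma+B_1^2/(2\gamma))$.

For a patch $z$ and a vector $w$ with $\|w\|_2\le B_1$, define elements of $\ell^2$ by

$$
\varphi(z)=\big(b_t^{1/2}z^{\otimes t}\big)_{t\ge0},\qquad \bar w=\big(a_tb_t^{-1/2}w^{\otimes t}\big)_{t\ge0}.
$$

Since $\langle u^{\otimes t},z^{\otimes t}\rangle=\langle u,z\rangle^t$, we have

$$
\langle\varphi(z),\varphi(z')\rangle=k(z,z'),\qquad \langle\bar w,\varphi(z)\rangle=\sigma(\langle w,z\rangle),\qquad \|\bar w\|_2\le C_\sigma(B_1). \tag{5}
$$

## B Proof of Theorem 1

Let $\Psi(x):\ell^2\to\mathbb R^P$ be the linear map with rows $\varphi(z_p(x))$. Then $\Psi(x)\Psi(x)^\top=K(x)$, and so $\|\Psi(x)\|_2^2=\|K(x)\|_2\le P$. For linear maps $W:\mathbb R^P\to\ell^2$, define

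$$
g_W(x)=\operatorname{tr}(\Psi(x)W),\qquad \mathcal G=\{g_W:\|W\|_*\le R\}.
$$

Because $|g_W|\le\sqrt P\,\|W\|_*$, this class is bounded and separable in the uniform norm. The suprema below are therefore measurable and integrable.

The first lemma relates $\mathcal G$ to the CNN class and to the estimator.

**Lemma 1.** *We have $\mathcal F_{\rm cnn}\subseteq\mathcal G$. Moreover, $\widehat f_{\rm ccnn}$ belongs to $\mathcal G$ and minimizes $\widehat{\mathcal E}$ over $\mathcal G$.*

The second lemma removes the loss function.

**Lemma 2.** *We have*

$$
\mathbb E\sup_{g\in\mathcal G}\big\{\mathcal E(g)-\widehat{\mathcal E}(g)\big\}\le\frac{2L}{n}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\epsilon_ig(X_i).
$$

The third lemma bounds a signed sum of operators.

**Lemma 3.** *For fixed bounded linear maps $M_1,\dots,M_n:\ell^2\to\mathbb R^P$,*

$$
\mathbb E\Big\|\sum_{i=1}^n\epsilon_iM_i\Big\|_2\le\Big(2\log(2P)\sum_{i=1}^n\|M_i\|_2^2\Big)^{1/2}.
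$$

These are proved in Appendices B.1–B.3. To deduce the theorem, fix $f\in\mathcal F_{\rm cnn}$. Lemma 1 gives

$$
\mathcal E(\widehat f_{\rm ccnn})\le\widehat{\mathcal E}(f)+\sup_{g\in\mathcal G}\big\{\mathcal E(g)-\widehat{\mathcal E}(g)\big\}.
$$

Take expectations, noting that $\mathbb E[\widehat{\mathcal E}(f)]=\mathcal E(f)$. We obtain

$$
\begin{aligned}
\mathbb E\big[\mathcal E(\widehat f_{\rm ccnn})\big]-\mathcal E(f)
&\le\frac{2L}{n}\,\mathbb E\sup_{\|W\|_*\le R}\operatorname{tr}\Big(\sum_i\epsilon_i\Psi(X_i)W\Big)\\
&\le\frac{2LR}{n}\,\mathbb E\Big\|\sum_i\epsilon_i\Psi(X_i)\Big\|_2\\
&\le\frac{2LR}{n}\sqrt{2\log(2P)\cdot n\,\mathbb E\|K(X)\|_2}.
\end{aligned}
$$

The first line uses Lemma 2. The last uses Lemma 3 conditionally on the sample, followed by Jensen's inequality. Taking the infimum over $f$ proves (4). ∎

### B.1 Proof of Lemma 1

By (5), the network (1) equals $g_W$ for $W=\sum_j\bar w_j\alpha_j^\top$, and $\|W\|_*\le\sum_j\|\bar w_j\|_2\|\alpha_j\|_2\le R$. This proves the inclusion.

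Stack $\Psi(X_1),\dots,\Psi(X_n)$ into a map $\Phi:\ell^2\to\mathbb R^{nP}$, so that $\Phi\Phi^\top=QQ^\top$ and $v(z)=\Phi\varphi(z)$. Set $T=Q^\dagger\Phi$. The definition of $Z$ then reads $Z(x)=\Psi(x)T^\top$.

The matrix $TT^\top=(Q^\dagger Q)(Q^\dagger Q)^\top=Q^\dagger Q$ is an orthogonal projection, so $\|T\|_2\le1$. The identity $\Phi\Phi^\top=QQ^\top$ implies that $\Phi$ and $Q$ have the same range, so $QT=QQ^\dagger\Phi=\Phi$. Consequently,

$$
\Phi T^\top T=Q(TT^\top)T=QT=\Phi, \tag{6}
$$

which says that $Z(X_i)T=\Psi(X_i)$ for each $i$. Thus

$$
f^A=g_{T^\top A}\ \text{ everywhere},\qquad g_W=f^{TW}\ \text{ on }X_1,\dots,X_n.
$$

Multiplication by $T$ or $T^\top$ does not increase the nuclear norm. The first identity therefore places the class (2) inside $\mathcal G$. The second shows that every empirical risk attained in $\mathcal G$ is also attained in (2). ∎

### B.2 Proof of Lemma 2

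Fix a bounded function $u:\mathcal G\to\mathbb R$, continuous in the uniform norm, and write $\ell_g=\mathcal L(g(X);Y)$. With all suprema taken over $\mathcal G$,

$$
\begin{aligned}
2\,\mathbb E\sup_g\{u(g)+\mathcal E(g)-\ell_g\}
&\le\sup_g\{u(g)+2\mathcal E(g)\}+\mathbb E\sup_h\{u(h)-2\ell_h\}\\
&\le\mathbb E\sup_{g,h}\{u(g)+u(h)+2(\ell_g-\ell_h)\}\\
&\le\mathbb E\sup_{g,h}\{u(g)+u(h)+2L\,|g(X)-h(X)|\}\\
&=2\,\mathbb E\sup_g\{u(g)+2L\epsilon\,g(X)\}.
\end{aligned} \tag{7}
$$

The first step splits the supremum. The second uses $\mathcal E(g)=\mathbb E\ell_g$ and $\sup\mathbb E\le\mathbb E\sup$. The third is the Lipschitz condition. In the last step, symmetry in $g$ and $h$ lets us drop the absolute value, and the supremum then separates into the two cases $\epsilon=\pm1$.

Now start from $\mathbb E\sup_g\sum_i\{\mathcal E(g)-\mathcal L(g(X_i);Y_i)\}$. For $i=1,\dots,n$ in turn, condition on $(X_j,Y_j,\epsilon_j)_{j\ne i}$ and apply (7) with

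$$
u(g)=\sum_{j<i}2L\epsilon_jg(X_j)+\sum_{j>i}\{\mathcal E(g)-\mathcal L(g(X_j);Y_j)\}.
$$

This replaces the $i$-th summand by $2L\epsilon_ig(X_i)$ without decreasing the expected supremum. After $n$ steps, dividing by $n$ gives the claim. ∎

### B.3 Proof of Lemma 3

Put $S=\sum_i\epsilon_iM_i$, and let $s=\sum_i\epsilon_i\|M_i\|_2$ be its scalar counterpart. We may assume that $V=\sum_i\|M_i\|_2^2$ is positive. For every integer $q\ge1$,

$$
\mathbb E\|S\|_2^{2q}\le\mathbb E\operatorname{tr}\big[(SS^\top)^q\big]
=\sum_{i_1,\dots,i_{2q}}\mathbb E[\epsilon_{i_1}\cdots\epsilon_{i_{2q}}]\,\operatorname{tr}\big(M_{i_1}M_{i_2}^\top\cdots M_{i_{2q-1}}M_{i_{2q}}^\top\big)
\le P\,\mathbb E s^{2q}.
$$

For the last inequality, note that each expectation of signs is $0$ or $1$. Each trace is that of a $P\times P$ matrix, so it is at most $P\,\|M_{i_1}\|_2\cdots\|M_{i_{2q}}\|_2$. Substituting this bound gives exactly the expansion of $P\,\mathbb Es^{2q}$.

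For $q=0$ the comparison reads $1\le P$. Multiplying by $\lambda^{2q}/(2q)!$ and summing over $q\ge0$ gives the second inequality below, for any $\lambda>0$:

$$
e^{\lambda\mathbb E\|S\|_2}\le2\,\mathbb E\cosh(\lambda\|S\|_2)\le2P\,\mathbb E\cosh(\lambda s)=2P\prod_i\cosh(\lambda\|M_i\|_2)\le2P\,e^{\lambda^2V/2}.
$$

The first inequality uses Jensen's inequality and $e^\tau\le2\cosh\tau$. The last uses $\cosh\tau\le e^{\tau^2/2}$. Take logarithms and choose $\lambda=\sqrt{2\log(2P)/V}$. ∎

## C The logarithmic factor for the Gaussian kernel

This example is not needed for Theorem 1. It shows that a bound valid for every $\gamma$ and every empirical risk minimizer cannot have $o(\log P)$ in place of $\log(2P)$ in (4).

Let $X$ be uniform on $[2n]$, let $Y=1$, and take the hinge loss $\max\{0,1-y\tau\}$, so that $L=1$. Index the $P=4^n$ patches, and also the standard basis of $\mathbb R^P$, by subsets $J\subseteq[2n]$. Set $z_J(x)=e_J$ if $x\in J$ and $z_J(x)=-e_J$ otherwise. Choose $\gamma$ with $e^{-2\gamma}=1/P$. Then $K(x)$ has diagonal entries $1$ and off-diagonal entries $1/P$, so $\|K(x)\|_2\le2$.

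Take $\sigma\equiv1$, $r=1$ and $B_2=P^{-1/2}$. Then $C_\sigma(B_1)=\sqrt P$ and $R=1$. The CNN with all coefficients equal to $1/P$ is the constant function $1$, which has risk zero.

Let $J$ be the set of training inputs, and put $W=\varphi(e_J)e_J^\top$, so that $\|W\|_*=1$. Since $\varphi(e_J)$ is a row of $\Phi$, identity (6) gives $T^\top TW=W$. Hence the feasible predictor $f^{TW}$ equals $g_W(x)=k(z_J(x),e_J)$ everywhere.

This predictor takes the value $1$ on $J$, so it minimizes the empirical risk. It takes the value $P^{-2}$ off $J$, and $|J|\le n$, so its risk is at least $(1-P^{-2})/2\ge15/32$ for every $n$. Since $\log P=n\log4$, a version of (4) with $o(\log P)$ would force this risk to tend to zero.
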